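# Competing Models with Private Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian agents with different regression models bid for an asset whose value depends on how well its owner predicts. When they share a dataset, a model that omits a relevant covariate is known to lose to the true model in large samples. We show that this fails when datasets are private. For two agents with diffuse priors, we settle when the second-price auction has a scale-invariant equilibrium in large samples, up to a boundary case, and show that all such equilibria share one explicit limit. Differences in confidence of order $1/n$ become differences in bids of order one. With equal sample sizes and hyperparameters, a large model made of pure noise can defeat the true model with probability tending to one. With unequal sample sizes, this can happen however much the true model explains. Between two non-nested models, the better one is always selected if and only if the sample sizes are asymptotically equal and the priors penalize dimension as Akaike's criterion does. Equal sample sizes remain necessary with any number of agents.

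Keywords: Bayesian linear regression, model selection, winner's curse, heterogeneous priors, Akaike Information Criterion.

JEL: D44, D81, C11, C52.

## 1 Introduction

Two analysts bid for an asset whose payoff depends on how accurately its owner forecasts a variable $y$. Both are Bayesian. Each regresses $y$ on the covariates she considers relevant, which we call her *model*. If both have plenty of data, does the asset go to the one who forecasts better?

Montiel Olea, Ortoleva, Pai and Prat (2019, 2022), henceforth MOPP, study this question when the agents see the same data. The auction then selects the most confident agent. Small samples favor simple models, but in large samples the true model defeats any model that omits a relevant covariate. Priors eventually matter only for the choice among models that predict equally well.

MOPP (2019, Section 6) leave open the case in which each agent has her own dataset. Bidding one's confidence is then no longer dominant. A rival's bid carries information about how predictable $y$ is, and each agent reads that information through her own model. The result is an auction with interdependent values, multidimensional signals and no common prior. We solve this auction for diffuse priors and scale-invariant strategies, and find that large samples no longer eliminate wrong models.

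**Summary of Results and Intuition.** Each bid can be expressed as the prediction loss at which the bidder would break even, which we call her *quote*. Theorem 1 gives a condition for a two-agent equilibrium to exist, which always holds for non-nested models. It also shows that all equilibria have the same limit. An agent whose distinctive covariates are useless quotes $\kappa$ times her true loss. The multiplier $\kappa$ solves an explicit equation in the dimensions, priors and relative sample sizes, and except in knife-edge cases it is below one for one of the agents.

Theorem 2 identifies the winner. That agent defeats the true model whenever the covariates she omits explain less than a share $1-\kappa$ of the relevant variance.

For example, let Ann use a single covariate, the only one that matters, which explains 15 percent of the variance of $y$. Bob uses 100 other covariates, all of them noise. They have the same hyperparameters and the same number of observations. If they share a dataset, Ann wins with probability tending to one. If their datasets are private, Bob does. If Bob has sufficiently *less* data than Ann, he wins even when her covariate explains 99 percent of the variance.

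The intuition is as follows. A bid matters only when it ties with the rival's, and at a tie both agents must expect to break even. Their valuations must therefore agree, on average, across ties. When neither set of distinctive covariates matters, the valuations differ by terms of order $1/n$ that come from priors and from chance fit. These terms generally do not balance. To restore balance, a tie must change the expected amount of chance fit by a constant factor, and only an exponentially unlikely event is that informative. The two bids must therefore lie a fixed distance apart. A real but moderate advantage in fit cannot close this distance.

**Relation to Model Selection.** With common data and shared diffuse priors, MOPP find that competition behaves like the Akaike Information Criterion (AIC) with half its penalty. With private data the full penalty appears. Theorem 3 shows that an auction between two non-nested models selects the better one for every true process if and only if sample sizes are asymptotically equal and the agents' confidence ranks the models as the AIC does. Theorem 4 shows that equal sample sizes are necessary with any number of bidders. Proposition 1 shows that an occasional random posted price restores selection.

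Section 2 presents the model and Section 3 derives a single agent's best reply. Section 4 contains the main theorems and Section 5 their extensions. Section 6 discusses limitations and earlier work. Proofs are in the Appendix.

## 2 Model

Agents $i=1,\dots,K$ compete to predict $y\in\mathbb R$ from covariates $x\in\mathbb R^k$.

**Data Generating Process.** The true distribution $\mathbb P$ of $(y,x)$ has a finite, positive definite matrix of second moments. It need not be Gaussian or homoskedastic. For a set $J$ of covariates, let
$$\sigma^2(J):=\min_b\ \mathbb E_{\mathbb P}[(y-x_J'b)^2].$$

**Data.** Agent $i$ privately observes $n_i$ draws from $\mathbb P$, and all draws are independent. Let $N:=\sum_i n_i$. Limits are taken as $N\to\infty$ with $n_i/N\to p_i\in(0,1)$, holding everything else fixed. Samples are always large enough for the posterior moments below to exist.

**Actions and utility.** The winner of the auction observes the price and then chooses a linear prediction rule $x_{J_i}'b$, where $J_i$ is her model. On a fresh draw she receives $M-(y-x_{J_i}'b)^2$, less the price. Losers receive zero.

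### 2.1 Models and Competition

All models contain a common set $C$ of $d\ge0$ covariates. The sets $J_i\setminus C$ of *distinctive* covariates are pairwise disjoint and have sizes $m_i\ge0$, not all zero. With two agents this covers every pair of different models, by taking $C=J_1\cap J_2$. The share of variance explained by $i$'s distinctive covariates is
$$\rho_i:=1-\sigma^2(J_i)/\sigma^2(C).$$

Agent $i$ believes that $(y,x_{J_i})\sim\mathcal N(0,\Sigma)$ in every dataset. She believes that the other covariates are standard normal, independent of each other and of $(y,x_{J_i})$. Her prior has density proportional to
$$|\Sigma|^{-a_i-(|J_i|+2)/2},\tag{1}$$
where $a_i\in\mathbb R$. On the regression coefficients and error variance, (1) is the diffuse limit $b_0=\gamma=0$ of MOPP's Normal-Inverse Gamma prior, with $a_0=a_i$. Unlike in MOPP, the agent also learns the covariance of her covariates from her data. Models, priors and sample sizes are common knowledge.

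Let $S_i$ and $R_i$ be the residual sums of squares from regressing $y$ on $x_C$ and on $x_{J_i}$ in $i$'s dataset. Her improvement in fit is
$$F_i:=S_i/R_i-1\ge0 .$$

**The Competition Mechanism.** The asset is sold in a sealed-bid second-price auction. We write $i$'s bid as $M-\ell_i$ and call $\ell_i\in(0,\infty)$ her *quote*. The lowest quote wins, and the winner's payoff is the lowest rival quote minus her squared error.

**Definition 1.** *A strategy is* invariant *if it has the form $\ell_i=S_i/V_i(F_i)$ for a positive measurable function $V_i$. An* equilibrium *is a profile of invariant strategies such that, at every $(S_i,F_i)$, agent $i$'s subjective expected payoff is finite and her quote maximizes it among all positive numbers.*

Invariant strategies are the functions of $(S_i,R_i)$ that are homogeneous of degree one. Like the priors, they attach no meaning to the units of $y$ or to the coding of the covariates. Quoting one's posterior expected loss is an example. Deviations are unrestricted.

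## 3 Characterizing the Best Reply

Define
$$\nu_i:=n_i+2a_i-m_i-2,\qquad f_i:=n_i-d,\qquad h_i:=\frac{\nu_i}{\nu_i-d}.$$
Let $\tau^2$ be the variance of $y$ given $x_C$ under $\Sigma$. Agent $i$ regards a rival's distinctive covariates as noise. She therefore believes that
$$X_j:=S_j/\tau^2\sim\chi^2_{f_j},\qquad F_j\sim\chi^2_{m_j}/\chi^2_{f_j-m_j}\qquad(j\ne i),\tag{2}$$
with independent numerator and denominator in the ratio. The variables $X_j$ and $F_j$ are mutually independent, and independent of $\Sigma$ and of her own data. We call (2) the *reference law*. Under it, the lowest rival quote is
$$\ell=\tau^2Z,\qquad Z:=\min_{j\ne i}X_j/V_j(F_j).$$
Thus the likelihood of the price depends on $\Sigma$ only through $\tau^2$.

### 3.1 Posterior Loss

**Lemma 1.** *Reweight agent $i$'s posterior by any function of $\tau^2$, and let $t<\infty$ be the resulting mean of $\tau^2$. Her expected loss $L$ from her best linear rule satisfies*
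$$\frac{h_i}{L}=\frac1t+\frac{(\nu_i+1)F_i}{S_i+t}.\tag{3}$$

Without reweighting, $t=S_i/\nu_i$ and the loss is
$$L_i^0=\frac{R_i}{n_i+2a_i-|J_i|-2}.\tag{4}$$
With a common dataset, each agent would quote $L_i^0$, which converges to $\sigma^2(J_i)$. The best model would then win in large samples, as in MOPP. The reversals below are therefore due to the privacy of the data.

### 3.2 Optimal Quote

For $v>0$, with expectations under the reference law, let
$$t_i(v):=\frac{\mathbb E[Z^{\nu_i/2}e^{-vZ/2}]}{\mathbb E[Z^{\nu_i/2+1}e^{-vZ/2}]},\qquad
\Phi_i(v):=\frac{v+t_i(v)}{\nu_i+1}\left(h_i-\frac1{t_i(v)}\right).\tag{5}$$

**Lemma 2.** *Suppose $i$'s rivals use invariant strategies that give her finite expected payoffs.*

*i. Winning against a lowest rival quote $\ell$ is strictly profitable if and only if $F_i>\Phi_i(S_i/\ell)$.*

*ii. Agent $i$ has an optimal quote at every $(S_i,F_i)$ if and only if $t_i(v_i)=1/h_i$ for some $v_i>0$. In that case $\Phi_i$ is negative below $v_i$ and increases strictly from $0$ to $\infty$ on $[v_i,\infty)$. Her unique optimal quote is $S_i/V_i(F_i)$, where $V_i=\Phi_i^{-1}$.*

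Best replies to invariant strategies are thus invariant, and $v_i=V_i(0)$.

## 4 Competing Models

In this section $K=2$, and $j$ denotes the rival of $i$.

### 4.1 The equilibrium with $N$ large

Define
$$A_i(s):=2a_i-\frac d{p_i}+m_i\,\frac{p_i-s^2}{s^2+s-p_i},\tag{6}$$
where the last term is zero if $m_i=0$. Call $(s_1,s_2)$ *admissible* if $s_1,s_2>0$, $s_1+s_2=1$, and $s_i^2+s_i>p_i$ whenever $m_i\ge1$. The *balance equation* is
$$A_1(s_1)=A_2(s_2).\tag{7}$$

When $m_i\ge1$, the function $A_i$ is strictly decreasing and tends to infinity as $s^2+s\downarrow p_i$. Hence (7) has at most one admissible solution, and it has one whenever neither model contains the other. If $J_1\subset J_2$, it has one if and only if
$$2(a_2-a_1)+d\left(\frac1{p_1}-\frac1{p_2}\right)<\frac{m_2\,p_1}{1+p_1}.\tag{8}$$
This holds, in particular, with equal hyperparameters and sample sizes.

**Theorem 1.** *Suppose (7) has an admissible solution $(s_1,s_2)$.*

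*i. An equilibrium exists for all sufficiently large $N$.*

*ii. Along every sequence of equilibria, $V_i(0)/N\to s_i$ for $i=1,2$.*

*If instead $J_1\subset J_2$ and (8) is strictly reversed, there is no equilibrium for large $N$.*

Define agent $i$'s *multiplier* as $\kappa_i:=p_i/s_i$. Either both multipliers equal one, or they lie on opposite sides of one. Since $(p_1,p_2)$ is admissible, monotonicity gives
$$\kappa_i<1\iff A_i(p_i)>A_j(p_j),\qquad\text{where } A_i(p_i)=2a_i+\frac{m_ip_j-d}{p_i}.\tag{9}$$

### 4.2 The winner with $N$ large

**Theorem 2.** *Suppose (7) has an admissible solution, and take any $\mathbb P$ with $\rho_j=0$. Along every sequence of equilibria, $\ell_j\to\kappa_j\sigma^2(J_j)$ in probability, and*
$$\mathbb P[\,j\text{ wins}\,]\to\begin{cases}1&\text{if }\rho_i<1-\kappa_j,\\[2pt]0&\text{if }\rho_i>1-\kappa_j.\end{cases}$$

The condition $\rho_j=0$ holds, for instance, when $\mathbb E_{\mathbb P}[xx']$ is diagonal and $J_i$ contains every relevant covariate. If $0<\rho_i<1-\kappa_j$, agent $j$ omits a relevant covariate and still defeats the true model. This requires no difference in hyperparameters.

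**Corollary 1.** *Let $a_1=a_2$.*

*i. If $p_1=p_2$ and $m_2>m_1\ge1$, then $\kappa_2<1$. Moreover, $1-\kappa_2\to(3-\sqrt3)/6$ as $m_2/m_1\to\infty$.*

*ii. If $p_1=p_2$ and $J_1\subset J_2$, then $\kappa_1=1+1/\sqrt2$ and $\kappa_2=1/\sqrt2$.*

*iii. If $d=0$ and $m_1,m_2\ge1$, then $\kappa_2\to0$ as $p_2\to0$.*

Part (i) says that private data reward size. Solving (7) gives the approximate share of variance that the true model must explain to beat a larger, useless one:

| $m_2/m_1$ | 1 | 2 | 10 | 100 | $\infty$ |
|---|---|---|---|---|---|
| $1-\kappa_2$ | 0 | 0.05 | 0.14 | 0.20 | 0.21 |

Part (ii) covers the case in which agent 1 has the true model and agent 2 adds irrelevant covariates to it. With common data and shared diffuse priors, MOPP find that the larger model wins at most half of the time. Here it wins with probability tending to one, even with a single redundant covariate. The price overstates the true prediction loss by 71 percent.

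Part (iii) says that the inefficiency is unbounded. For any $\rho_1<1$, a pure-noise model wins if its owner holds a small enough share of the data, although both samples grow without bound.

## 5 Extensions and Implications

Say that a sequence of equilibria *selects the best model* if the following holds for every Gaussian linear process with independent standard normal covariates: whenever one agent has strictly the lowest $\sigma^2(J_i)$, she wins with probability tending to one. With common data, dominant-strategy bidding has this property for all hyperparameters.

**Akaike's criterion.** On a common dataset of size $n$, (4) gives
$$\ln L_i^0=\underbrace{\ln\frac{R_i}{n}+\frac{2|J_i|}{n}}_{\text{AIC}}-\frac{2a_i+|J_i|-2}{n}+O(n^{-2}).$$
To order $1/n$, confidence therefore ranks two models as the criterion of Akaike (1974) does exactly when $2a_i+|J_i|$ is the same for both.

**Theorem 3.** *Let $K=2$ and $m_1,m_2\ge1$. A sequence of equilibria selects the best model if and only if*
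$$p_1=p_2\qquad\text{and}\qquad 2a_1+|J_1|=2a_2+|J_2|.$$

With equal sample sizes, a penalty lighter than Akaike's lets a wrong large model win, and a heavier penalty lets a wrong small model win. The factor two has a simple source. At a tie, an agent pools two samples and credits her estimated improvement in fit to both, although she has observed it in only one.

**Many agents.** Adding bidders does not remove the distortion caused by unequal samples.

**Theorem 4.** *Let $K\ge2$ and $m_i\ge1$ for all $i$. Unless $p_1=\dots=p_K$, no sequence of equilibria selects the best model.*

The proof shows that even if agents with no advantage in fit bid alike, agent $i$ exaggerates a small advantage by the factor $1+\min_{j\neq i}p_j/p_i$. The agent with the least data exaggerates most.

**Restoring selection.** Fix $\varepsilon\in(0,1)$. With probability $\varepsilon$, let the seller set the auction aside, pick an agent uniformly at random, and draw a standard exponential variable $\zeta$. That agent buys the asset at $M-\zeta$ if her quote is below $\zeta$. This is the device of Becker, DeGroot and Marschak (1964).

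**Proposition 1.** *In this mechanism, let $\ell_i$ be a best reply to arbitrary rival strategies that give finite expected payoffs. For every $K$ and every $\mathbb P$, $\ell_i\to\sigma^2(J_i)$ in probability.*

The best model then wins, with probability tending to one, whenever the auction is held. The proposition also marks a limit of Theorems 1–4. They rest on reasoning about unlikely ties, which loses its force once a quote matters in some other way with fixed probability.

## 6 Discussion and Conclusion

With common data, a model's dimension and prior affect bids by amounts that vanish as data accumulate. With private data, equilibrium inference turns the same amounts into a permanent handicap. The handicap can be computed, it can favor a useless model over the true one, and with equal sample sizes it disappears exactly under Akaike's penalty.

Our results concern the priors (1), linear prediction rules and invariant equilibria. We do not characterize non-invariant equilibria or treat proper priors. For three or more agents we prove an impossibility result, but neither existence nor a full description of the limit. The ascending auction with many bidders is a natural next case, since its last stage always involves two agents.

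### 6.1 Related Literature

The closest work is MOPP, from whom we take the environment and the question. As in Atakan and Ekmekci (2014), the asset's value depends on an action that the winner takes after seeing the price.

Two-bidder common-value second-price auctions have a continuum of equilibria (Milgrom, 1981). Bikhchandani (1988) and Klemperer (1998) show that a small known advantage can decide the winner, and Levin and Kagel (2005) examine how far this survives with more bidders. Larson (2009) and Liu (2014) select equilibria using small private-value perturbations, and our balance equation is a relative of their selection conditions. The idea that small asymmetries have large effects on bids belongs to that literature.

In those models the bidders' values are close, so little surplus depends on who wins. Here the perturbations arise from estimation, the common uncertainty vanishes along with them, and each agent gives probability zero to the event that her rival's distinctive covariates matter. The selected bids then misallocate the asset when values differ by a fixed amount.

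Multidimensional signals can prevent both existence (Jackson, 2009) and efficiency (Jehiel and Moldovanu, 2001). Pesendorfer and Swinkels (2000) recover efficiency in large auctions. Our inefficiency persists even though each bidder learns her own value perfectly in the limit. Jehiel and Mierendorff (2021) obtain inefficiency from a different misspecification, concerning the relation between one's own value and rivals' bids. Acemoglu, Chernozhukov and Yildiz (2016) show, without strategic interaction, that small differences in priors can survive unlimited data.

Multiplicative bidding strategies go back to Rothkopf (1969). The factorization behind Lemma 1 is the one Anderson (1957) used for missing data.

## References

Acemoglu, D., V. Chernozhukov, and M. Yildiz (2016): "Fragility of asymptotic agreement under Bayesian learning," *Theoretical Economics*, 11, 187–225.

Akaike, H. (1974): "A new look at the statistical model identification," *IEEE Transactions on Automatic Control*, 19, 716–723.

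Anderson, T. W. (1957): "Maximum likelihood estimates for a multivariate normal distribution when some observations are missing," *Journal of the American Statistical Association*, 52, 200–203.

Atakan, A. E. and M. Ekmekci (2014): "Auctions, actions, and the failure of information aggregation," *American Economic Review*, 104, 2014–2048.

Becker, G. M., M. H. DeGroot, and J. Marschak (1964): "Measuring utility by a single-response sequential method," *Behavioral Science*, 9, 226–232.

Bikhchandani, S. (1988): "Reputation in repeated second-price auctions," *Journal of Economic Theory*, 46, 97–119.

Dawid, A. P. (1981): "Some matrix-variate distribution theory: Notational considerations and a Bayesian application," *Biometrika*, 68, 265–274.

Jackson, M. O. (2009): "Non-existence of equilibrium in Vickrey, second-price, and English auctions," *Review of Economic Design*, 13, 137–145.

Jehiel, P. and K. Mierendorff (2021): "Auction design with data-driven misspecifications," arXiv:2107.00640.

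Jehiel, P. and B. Moldovanu (2001): "Efficient design with interdependent valuations," *Econometrica*, 69, 1237–1259.

Klemperer, P. (1998): "Auctions with almost common values: The 'Wallet Game' and its applications," *European Economic Review*, 42, 757–769.

Larson, N. (2009): "Private value perturbations and informational advantage in common value auctions," *Games and Economic Behavior*, 65, 430–460.

Levin, D. and J. H. Kagel (2005): "Almost common values auctions revisited," *European Economic Review*, 49, 1125–1136.

Liu, H. (2014): "Equilibrium selection in common-value second-price auctions," *Games and Economic Behavior*, 84, 1–6.

Milgrom, P. R. (1981): "Rational expectations, information acquisition, and competitive bidding," *Econometrica*, 49, 921–943.

Montiel Olea, J. L., P. Ortoleva, M. Pai, and A. Prat (2019): "Competing models," working paper, version of June 25, arXiv:1907.03809.

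——— (2022): "Competing models," *Quarterly Journal of Economics*, 137, 2419–2457.

Pesendorfer, W. and J. M. Swinkels (2000): "Efficiency and information aggregation in auctions," *American Economic Review*, 90, 499–525.

Rothkopf, M. H. (1969): "A model of rational competitive bidding," *Management Science*, 15, 362–373.

## A Main Appendix

We use the constants
$$g_i:=\nu_i+\sum_{j\ne i}f_j,\qquad T_i:=g_i/h_i,\qquad\lambda_i:=(\nu_i+1)/h_i .$$
Both $g_i$ and $T_i$ equal $N+O(1)$, and $\lambda_i=n_i+O(1)$. For $K=2$, expanding $T_i=(\nu_i+f_j)(1-d/\nu_i)$ gives
$$T_i-N+d+2\ \to\ 2a_i-m_i-d/p_i.\tag{10}$$

### A.1 Proof of Lemma 1

Drop the index $i$. The posterior of $\Sigma$ is inverse Wishart with $n+2a$ degrees of freedom, and its scale matrix is the Gram matrix $W$ of the data. Let $z:=x_{J\setminus C}$ and $w:=(x_C,y)$. Parametrize $\Sigma$ by three blocks:

- the covariance $\Sigma_{CC}$ of $x_C$;
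- the coefficients $\alpha$ and residual variance $\tau^2$ of $y$ on $x_C$;
- the coefficients $B$ and residual covariance $\Omega$ of $z$ on $w$.

Hats denote least squares estimates, and $Q$ is the residual Gram matrix of $z$ on $w$. By the block decomposition of the inverse Wishart law (see Dawid, 1981), the three blocks are independent, and
$$\mathbb E\,\Sigma_{CC}=\frac{W_{CC}}{\nu-d},\qquad \frac S{\tau^2}\sim\chi^2_{\nu+2},\qquad \alpha\mid\tau^2\sim\mathcal N(\hat\alpha,\tau^2W_{CC}^{-1}),\qquad \mathbb E\,\Omega=\frac Q{\nu+1}.$$
Also, given $\Omega$, we have $Bw\sim\mathcal N(\hat Bw,(w'W_{ww}^{-1}w)\Omega)$ for each fixed $w$. Reweighting changes only the marginal law of $\tau^2$.

Consider a fresh draw and put $\tilde y:=y-x_C'\hat\alpha$. Under the predictive law, $\tilde y$ is uncorrelated with $x_C$ and has variance $t(1+d/(\nu-d))=ht$. Since $w'W_{ww}^{-1}w=x_C'W_{CC}^{-1}x_C+\tilde y^2/S$, the vector $z-\hat Bw$ is uncorrelated with $w$ and has covariance
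$$\left(1+\frac d{\nu-d}+\frac{ht}S\right)\frac Q{\nu+1}=h\left(1+\frac tS\right)\frac Q{\nu+1}.$$

Let $b$ be the column of $\hat B$ that multiplies $y$. Up to a linear function of $x_C$, the vector $z$ equals $b\tilde y$ plus this uncorrelated noise. Precisions add, so
$$\frac1L=\frac1{ht}+\frac{(\nu+1)\,b'Q^{-1}b}{h(1+t/S)}.$$
The same identity for sample moments reads $1/R=1/S+b'Q^{-1}b$. Hence $b'Q^{-1}b=F/S$, which gives (3). If $m=0$, then $F=0$ and $L=ht$. □

### A.2 Proof of Lemma 2

Given her data, agent $i$ believes that $S_i/\tau^2\sim\chi^2_{\nu_i+2}$, independently of $Z$. So $\ell=\tau^2Z$ has a positive density on $(0,\infty)$. Conditioning on $\ell$ reweights the law of $Z$ by $Z^{\nu_i/2+1}e^{-vZ/2}$, where $v=S_i/\ell$. The conditional mean of $\tau^2=\ell/Z$ is therefore $\ell\,t_i(v)$. By (3), $\ell-L$ has the sign of $F_i-\Phi_i(v)$. This proves (i).

Let $X:=\sum_{j\neq i}X_j$, $f:=\sum_{j\ne i}f_j$ and $Y:=X/Z$. The variable $Y$ depends only on the proportions $X_j/X$ and on the $F_j$, so it is independent of $X\sim\chi^2_f$. Substituting $Z=X/Y$ in (5) and integrating out $X$ gives
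$$G_i(v):=g_i\,t_i(v)=v+\mathbb E^i_v[Y],\tag{11}$$
where $\mathbb E^i_v$ reweights the reference law by $Y^{f/2}(v+Y)^{-g_i/2-1}$. With two agents, $Y=V_j(F_j)$. Differentiating,
$$\frac{d}{dv}\mathbb E^i_v[Y]=\left(\frac{g_i}2+1\right)\mathrm{Cov}^i_v\left(Y,-\frac1{v+Y}\right)\ge0.\tag{12}$$
Thus $G_i$ is continuous, with slope at least one. We can write
$$\Phi_i(v)=\frac{v+t_i(v)}{\lambda_i}\left(1-\frac{T_i}{G_i(v)}\right).\tag{13}$$

If $G_i>T_i$ everywhere, an agent with $F_i=0$ loses money at every price, and any quote is improved by raising it. Otherwise $G_i(v_i)=T_i$ for a unique $v_i>0$, and (13) shows that $\Phi_i$ has the stated shape. Winning is then profitable for $\ell>S_i/V_i(F_i)$ and unprofitable for $\ell<S_i/V_i(F_i)$. This proves (ii). □

We record bounds on the best reply. Write $V_i=v_i+\Delta_i$. By (11), $v_i<T_i$, and by (12), $G_i(V_i)\ge T_i+\Delta_i$. So (13) gives $\lambda_iF\ge(v_i+\Delta_i)\Delta_i/(T_i+\Delta_i)$, and hence
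$$0\le\Delta_i(F)\le\frac{\lambda_iT_i}{v_i}F,\qquad\frac{\Delta_i(F)^2}{T_i+\Delta_i(F)}\le\lambda_iF.\tag{14}$$
The second bound shows that $\Delta_i(F)/N\to0$ as $F\to0$, uniformly in $N$.

### A.3 Two auxiliary lemmas

**Lemma 3.** *For any $K$ and any sequence of equilibria, $\liminf\max_iv_i/N>0$.*

*Proof.* Suppose $\max_iv_i/N\to0$ along a subsequence, and assume that the same agent $i$ has the smallest $v_i$ throughout. Under the reference law $F_j\to0$, so (14) gives $V_j(F_j)/N\to0$ and $Z\to\infty$ in probability. Also, $v_iZ\le\min_{j\ne i}X_j\le2N$ with probability tending to one.

For any constant $c$, the denominator of $t_i(v_i)$ in (5) is therefore eventually at least $\frac12c^{\nu_i/2+1}e^{-N}$. Splitting at $Z=2$, the numerator is at most $2^{\nu_i/2}$ plus half the denominator. Taking $c$ large gives $t_i(v_i)\le\frac12+o(1)$. This contradicts $t_i(v_i)=1/h_i\to1$. □

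The next lemma controls the rival's chance fit at a tie, even when the tie is exponentially unlikely.

**Lemma 4.** *Let $K=2$. Take a sequence of strategies $V_j=v_j+\Delta_j$ with $\Delta_j(0)=0$ and $v_j/N\to s$. Take numbers $v>0$ with $v/N\to x\ge0$. If $m_j\ge1$, assume that $s>0$, that $0\le\Delta_j(F)\le(1+o(1))\,n_jF/s$ uniformly in $F$, and that*
$$\psi:=s+\frac1{x+s}-\frac{p_j}s>0 .$$

*a. $\mathbb E^i_v[\Delta_j(F_j)^2]=O(1)$.*

*b. If $m_j\geq1$ and $\Delta_j(\xi/n_j)\to\xi/s$ for every $\xi>0$, then $\mathbb E^i_v[\Delta_j(F_j)]\to m_j/\psi$.*

*c. If $G_i(v)=T_i$, then $i$'s best reply satisfies $\Delta_i(\xi/n_i)\to\xi/x$ for every $\xi>0$. The limit is $\infty$ if $x=0$.*

By (14), a best reply with $s>0$ satisfies the assumed bound on $\Delta_j$.

*Proof.* If $m_j=0$, then $\Delta_j(F_j)=0$ and (a) is trivial. Let $m_j\ge1$ and $U:=v+v_j$. Under $\mathbb E^i_v$, the density of $\xi:=n_jF_j$ is proportional to $\xi^{m_j/2-1}\omega_N(\xi)$, where
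$$\omega_N(\xi):=(1+F)^{-f_j/2}\left(1+\frac{\Delta}{v_j}\right)^{f_j/2}\left(1+\frac\Delta U\right)^{-g_i/2-1},\tag{15}$$
with $F=\xi/n_j$ and $\Delta=\Delta_j(F)$.

Put $r:=(g_i+2)/f_j$, so that $r\to1/p_j>1$. Bernoulli's inequality gives
$$\frac{1+\Delta/v_j}{(1+\Delta/U)^r}\le\frac{1+\Delta/v_j}{1+r\Delta/U}\le1+\min\left\{\left(\frac1{v_j}-\frac rU\right)_{+}\Delta,\ \frac U{rv_j}\right\}.$$
The first entry of the minimum is at most $((1-\psi/s)_++o(1))F$, and the second is bounded. So there are $\eta\in(0,1)$ and $c>0$ such that the right side is eventually at most $1+\min\{(1-\eta)F,c\}$.

The ratio of the logarithm of this last expression to $\ln(1+F)$ is continuous and below one on $(0,\infty)$. Its limits at the two ends are $1-\eta$ and $0$. It is therefore at most $1-\eta'$ for some $\eta'>0$. Hence, for some $\eta''>0$ and all large $N$,
$$\omega_N(\xi)\le(1+\xi/n_j)^{-\eta'f_j/2}\le(1+\eta''\xi)^{-m_j/2-3},\tag{16}$$
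where the last step again uses Bernoulli's inequality. On $[0,1]$, $\omega_N$ is bounded away from zero. Since $\Delta=O(\xi)$ uniformly, (a) follows.

Under the hypothesis of (b), (15) gives
$$\omega_N(\xi)\to\exp\left(-\frac\xi2+\frac{p_j\xi}{2s^2}-\frac\xi{2s(x+s)}\right)=\exp\left(-\frac{\psi\xi}{2s}\right).\tag{17}$$
The limiting law of $\xi$ is Gamma with mean $m_js/\psi$. Dominated convergence, justified by (16), gives (b).

For (c), fix $z>0$. We claim that $G_i(v+z)=T_i+z+o(1)$. This is exact if $m_j=0$. Otherwise the derivative (12) is at most $(g_i/2+1)\mathrm{Var}(\Delta_j)/v_j^2$. Part (a) holds along every sequence of points in $[v,v+z]$, so this derivative is $O(1/N)$ uniformly on that interval, and the claim follows. By (13), $n_i\Phi_i(v+z)\to xz$. Inverting these increasing functions gives (c). □

### A.4 Proof of Theorem 1

**Proof of (ii) and of non-existence.** Take a sequence of equilibria and a subsequence along which $v_i/N\to s_i\geq0$ for both agents. We show that this limit solves (7). Let $\mu_j:=\mathbb E^i_{v_i}[\Delta_j(F_j)]\ge0$. The conditions $G_i(v_i)=T_i$ read
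$$v_1+v_2+\mu_2=T_1,\qquad v_1+v_2+\mu_1=T_2.\tag{18}$$

*Step 1 (Lemma 4 applies to one agent).* By Lemma 3, $u:=s_1+s_2>0$. We have
$$\sum_js_j(s_j+1/u)=1+s_1^2+s_2^2>p_1+p_2 .$$
So some agent $j$ has $s_j(s_j+1/u)>p_j$, and Lemma 4 applies to $V_j$ at $v=v_i$. It gives $\mu_j=O(1)$ and $\Delta_i(\xi/n_i)\to\xi/s_i$. By (18), $u=1$ and $\mu_i=O(1)$.

*Step 2 (Lemma 4 applies to the other agent).* This is immediate if $m_i=0$. Let $m_i\ge1$. We must show that $s_i>0$ and $\psi_i:=s_i+1-p_i/s_i>0$.

Suppose $s_i=0$. The weight $Y^{f_i/2}(v_j+Y)^{-g_j/2-1}$ increases in $Y$ up to $v_jf_i/(g_j+2-f_i)$, which is of order $N$. By (14), $V_i(2/n_i)=o(N)$. Under $\mathbb E^j_{v_j}$, the odds of $\{1<n_iF_i\le2\}$ against $\{n_iF_i\le1\}$ are thus eventually at least their reference odds, which have a positive limit. So $\mu_i\ge c\,\Delta_i(1/n_i)$ for some $c>0$. By Step 1 the right side tends to infinity, a contradiction.

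Suppose $s_i>0$ and $\psi_i\le0$. With the agents' roles exchanged, the convergence (17) still holds, and $\omega_N$ is uniformly bounded on bounded intervals. The limiting density now has infinite integral. By Fatou's lemma the normalizing constant diverges, so each event $\{n_iF_i\le\xi\}$ has vanishing probability under $\mathbb E^j_{v_j}$. Since $\Delta_i$ is increasing, $\liminf\mu_i\ge\xi/s_i$ for every $\xi$. This is again a contradiction.

*Step 3 (The balance equation).* Lemma 4(c) now applies to both agents, and hence so does Lemma 4(b). For each $i$, either $m_i=\mu_i=0$ or $\mu_i\to m_i/\psi_i$. Since $1/\psi_i-1=(p_i-s_i^2)/(s_i^2+s_i-p_i)$, (10) gives
$$T_i+\mu_i-N+d+2\to A_i(s_i).\tag{19}$$
By (18), $T_1+\mu_1=T_2+\mu_2$, so (7) holds.

The limit is admissible, except that $s_i=0$ has not been excluded when $m_i=0$. Strict monotonicity makes the solution of (7) unique even with that endpoint included. If an admissible solution exists, every subsequential limit therefore equals it. If (8) is strictly reversed, (7) has no solution even at the endpoint, so there is no infinite sequence of equilibria.

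**Proof of (i).** Label the agents so that $m_2\ge1$. Choose $s^-<s_2<s^+$ such that $(1-s,s)$ is admissible for every $s\in[s^-,s^+]$.

Let $\mathcal D$ be the set of nondecreasing functions $\delta$ with $0\le\delta(F)\le F$, viewed as a subset of $L^1$ of the reference law of $F_2$. It is convex. It is compact by Helly's selection theorem and dominated convergence. To each point $(v,\delta)$ of $\mathcal K:=[Ns^-,Ns^+]\times\mathcal D$ associate the strategy
$$V_2:=v+\lambda_2T_2\,\delta/v .$$

*Step 1 (Two rounds of best replies).* Take any sequence of points of $\mathcal K$ with $v/N\to s$. Lemma 4(a) applies with $x=1-s$. By (11), eventually
$$G_1(T_1-v-\sqrt N)<T_1\le G_1(T_1-v).$$
So agent 1 has a best reply $V_1$, and $v_1/N\to1-s$. The same argument shows that agent 2 has a best reply $\tilde V_2=\tilde v+\tilde\Delta_2$ to $V_1$, with $\tilde v/N\to s$. By Lemma 4(c),
$$\Delta_1(\xi/n_1)\to\xi/(1-s),\qquad\tilde\Delta_2(\xi/n_2)\to\xi/s.\tag{20}$$
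The sequence was arbitrary, so both replies are defined on all of $\mathcal K$ for large $N$. By (14), $\tilde\Delta_2=\lambda_2T_2\tilde\delta/\tilde v$ for some $\tilde\delta\in\mathcal D$.

*Step 2 (A fixed point).* Map $(v,\delta)$ to the pair formed by $\tilde\delta$ and the point of $[Ns^-,Ns^+]$ nearest to $\tilde v$. For fixed $N$, this map is continuous. To see this, take a convergent sequence in $\mathcal K$ and pass to a subsequence along which $\delta$ converges almost everywhere. The integrands in (11) are bounded and continuous in $Y$, so $G_1$ converges pointwise. By strict monotonicity, so does $V_1$. Repeating the argument, $\tilde v$ converges and $\tilde\delta$ converges pointwise, hence in $L^1$. Schauder's theorem gives a fixed point.

*Step 3 (The truncation does not bind).* Take a sequence of fixed points with $v/N\to s$. Since $\delta=\tilde\delta$ and $\tilde v/v\to1$, the second limit in (20) also holds for $V_2-v$. Lemma 4(b) thus applies in both rounds. Subtracting $G_1(v_1)=T_1$ from $G_2(\tilde v)=T_2$ gives, as in (19),
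$$\tilde v-v\to A_2(s)-A_1(1-s).$$
This limit is negative at $s^+$ and positive at $s^-$.

If $\tilde v>Ns^+$ infinitely often, then $v=Ns^+<\tilde v$ along that subsequence, a contradiction. Likewise, $\tilde v<Ns^-$ cannot occur infinitely often. So for large $N$ we have $\tilde v=v$, and $V_1$ and $\tilde V_2$ are best replies to each other. Both are bounded below by positive constants, so expected payoffs are finite. □

### A.5 Proof of Theorem 2

Let $v/N\to x>0$ with $s_j+1/(x+s_j)>\kappa_j$. Theorem 1, Lemma 4(a) and (11) give $G_i(v)/N\to x+s_j$. By (13),
$$\Phi_i(v)\to\frac x{p_i}\left(1-\frac1{x+s_j}\right).\tag{21}$$
This holds along every such sequence, so it also holds in probability for random $v$ with $v/N\to x$ in probability.

Under $\mathbb P$, the law of large numbers gives $S_i/n_i\to\sigma^2(C)$ and $F_i\to\rho_i/(1-\rho_i)$, and likewise for $j$. Since $\rho_j=0$, (14) gives $V_j(F_j)/N\to s_j$. Hence $\ell_j\to\kappa_j\sigma^2(C)=\kappa_j\sigma^2(J_j)$.

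Take $v=S_i/\ell_j$. Then $x=p_i/\kappa_j$ and $x+s_j=1/\kappa_j$, so the condition for (21) reduces to $s_j>0$. Thus $\Phi_i(S_i/\ell_j)\to(1-\kappa_j)/\kappa_j$. By Lemma 2, $\ell_j-\ell_i$ has the sign of $F_i-\Phi_i(S_i/\ell_j)$. The limit of this difference has the sign of $\rho_i-(1-\kappa_j)$. □

### A.6 Proof of Corollary 1

(i) The first claim follows from (9). Equation (7) reads
$$\frac{1/2-s_1^2}{s_1^2+s_1-1/2}=\frac{m_2}{m_1}\cdot\frac{1/2-s_2^2}{s_2^2+s_2-1/2}.$$
Admissibility gives $s_2<(3-\sqrt3)/2<1/\sqrt2$, so the last fraction is bounded below by a positive constant. As $m_2/m_1\to\infty$, the left side must diverge. Hence $s_1\to(\sqrt3-1)/2$ and $\kappa_2\to(3+\sqrt3)/6$.

(ii) Here $m_1=0$, and (7) reduces to $s_2^2=1/2$.

(iii) Equation (7) reads
$$m_1\frac{p_1-s_1^2}{s_1^2+s_1-p_1}=m_2\left(\frac1{1+s_2-\kappa_2}-1\right).$$
Suppose $\kappa_2\ge c>0$ along a sequence with $p_2\to0$. Then $s_2\to0$, so the left side tends to zero. By admissibility, $0<1+s_2-\kappa_2\le1-c+o(1)$, so the right side is bounded away from zero. This is a contradiction. □

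### A.7 Proof of Theorem 3

Any $\rho_1,\dots,\rho_K\ge0$ with sum below one arise from a Gaussian linear process with independent standard normal covariates. It suffices to give one distinctive covariate of each agent $i$ the coefficient $\sqrt{\rho_i}$, and to let the error variance be $1-\sum_i\rho_i$. Conversely, every such process has $\sum_i\rho_i<1$. Write $\varphi_i:=\rho_i/(1-\rho_i)$ for the limit of $F_i$.

*Necessity.* Theorem 4, proved below without using Theorem 3, gives $p_1=p_2$. If the second condition fails, (9) gives $\kappa_j<1$ for some $j$. Take $\rho_j=0<\rho_i<1-\kappa_j$. By Theorem 2, the worse model wins.

*Sufficiency.* The two conditions give $s_1=s_2=1/2$. For both agents and every $x\in[1/2,3/2)$, (21) gives
$$\Phi_i(Nx)\to\Phi(x):=\frac{2x(2x-1)}{2x+1}.$$
On this interval $\Phi$ increases continuously from $0$ to $3/2$.

Let $\rho_j<\rho_i$. Then $\rho_j<1/2$, so $\varphi_j<1$. Choose $x<x'$ in the interval with $\varphi_j<\Phi(x)<\Phi(x')<\varphi_i$. With probability tending to one, $V_j(F_j)<Nx$ and $V_i(F_i)>Nx'$. Since $S_i/S_j\to1$, agent $i$ wins with probability tending to one. □

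### A.8 Proof of Theorem 4

Suppose a sequence of equilibria selects the best model. Pass to a subsequence along which $v_i/n_i\to u_i$ for every $i$. We use the processes constructed at the start of Section A.7, under which $S_i/n_i\to1$.

*Step 1 (The $u_i$ coincide).* Suppose $u_i>u_j$. Let $\rho_j>0$ be small and all other shares be zero. By (14), $V_j(F_j)/n_j<(u_i+u_j)/2$ with probability tending to one. Then agent $i$ quotes less than agent $j$, who has the best model. So all $u_i$ equal some $u_0$, and $u_0>0$ by Lemma 3.

*Step 2 (The lower tail of $Z$).* Fix $i$. Let $q_i:=\min_{j\ne i}p_j$, $I(z):=(z-1-\ln z)/2$ and $\bar Z:=u_0Z$. The densities in (2) give, for $0<z\le1$ and $\phi\ge0$,
$$\Pr[X_j\le zn_j]=e^{-n_jI(z)+o(N)},\qquad\Pr[F_j\ge\phi]=e^{-\frac{n_j}2\ln(1+\phi)+o(N)}.$$

By (14), $v_j\le V_j(F)\le v_j(1+cF)$ for a constant $c>0$. The first inequality shows that the exponential decay rate of $\Pr[u_0X_j/V_j(F_j)\le z]$, per unit of $n_j$, is at most $I(z)$. The second, after splitting the range of $F_j$ into finitely many short intervals and a tail, shows that the rate is at least
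$$\min_{0\le\phi\le(1/z-1)/c}\left\{I\big(z(1+c\phi)\big)+\tfrac12\ln(1+\phi)\right\}.$$
Since $I'(1)=0$, there is $z_0<1$ such that the expression in braces increases in $\phi$ whenever $z\in[z_0,1]$. The minimum is then $I(z)$. Taking the union over rivals,
$$\Pr[\bar Z\le z]=e^{-Nq_iI(z)+o(N)}\qquad(z_0\le z\le1).\tag{22}$$

*Step 3 (Beliefs at a tie).* Let $v/n_i\to ru_0$, where $r\ge1$ is close enough to one that $1/r>z_0$ and $p_iI(r)<q_iI(z_0)$. By (5), $u_0/t_i(v)$ is the mean of $\bar Z$ after reweighting by $\exp(-\nu_iI(r_N\bar Z))$, where $r_N:=v/(u_0\nu_i)\to r$.

On $[z_0,1]$, the strictly convex function $H(z):=p_iI(rz)+q_iI(z)$ is minimized at
$$z^*=\frac{p_i+q_i}{p_ir+q_i}\in[1/r,1],\qquad\text{with }H(z^*)\le H(1)=p_iI(r).$$
By (22), every neighborhood of $z^*$ has unnormalized weight at least $e^{-NH(z^*)+o(N)}$. Outside such a neighborhood the weight is exponentially smaller, even after multiplying by $\bar Z$:

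- On $[z_0,1]$, this follows from (22) and a finite partition.
- Below $z_0$, it follows from $q_iI(z_0)>p_iI(r)$.
- Above $1$, it follows because $p_iI(rz)$ is increasing, grows linearly at infinity, and exceeds $H(z^*)$ at every $z\geq1$ other than $z^*$.

Hence $t_i(v)\to u_0/z^*$. Taking $v=v_i$ gives $u_0=\lim1/h_i=1$. By (13), for $r\ge1$ near one,
$$\Phi_i(n_ir)\to\Phi_i^\infty(r):=\frac{r(r-1)}{r+q_i/p_i}.$$

*Step 4 (The agent with less data wins too often).* Suppose the shares are not all equal. Let $i$ have the smallest and $j$ the largest. Then $q_i/p_i\ge1>q_j/p_j$, so $\Phi_i^\infty(r)<\Phi_j^\infty(r)$ for $r>1$. By continuity we can choose $1<r'<r''$, both near one, and a process with
$$\Phi_i^\infty(r'')<\varphi_i<\varphi_j<\Phi_j^\infty(r')$$
and all other $\varphi$'s equal to zero. Agent $j$ has strictly the best model. Yet with probability tending to one along the subsequence, $V_i(F_i)>n_ir''$ and $V_j(F_j)<n_jr'$, so that $\ell_i<\ell_j$. This is a contradiction. □

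### A.9 Proof of Proposition 1

Expectations are under $i$'s posterior given her data. Let $\sigma_\epsilon^2$ be the variance of $y$ given $x_{J_i}$ under $\Sigma$. Let $\Lambda\ge\sigma^2_\epsilon$ be the loss, given $\Sigma$, of the rule she would choose without seeing the price, so that $\mathbb E\Lambda=L_i^0$.

If the auction is held, no quote earns more than $\mathbb E(\ell-\sigma_\epsilon^2)_+$. Quoting $L_i^0$ and ignoring the price falls short of this by at most
$$\mathbb E|\sigma_\epsilon^2-L_i^0|+\mathbb E[\Lambda-\sigma_\epsilon^2].$$
Since $R_i/\sigma_\epsilon^2\sim\chi^2_{n_i+2a_i}$, (4) shows that this is $O(L_i^0\,n_i^{-1/2})$.

If she is offered the posted price, quoting $\ell_i$ instead of $L_i^0$ costs her $\int_{L_i^0}^{\ell_i}(\zeta-L_i^0)e^{-\zeta}d\zeta\ge0$. A best reply must therefore satisfy
$$\frac\varepsilon K\int_{L_i^0}^{\ell_i}(\zeta-L_i^0)e^{-\zeta}\,d\zeta=O(L_i^0\,n_i^{-1/2}).$$
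Under $\mathbb P$, $L_i^0\to\sigma^2(J_i)$ in probability. Hence $\ell_i-L_i^0\to0$ in probability, which proves the claim. □
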